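\documentclass[12pt,leqno]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,theorem}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\oZ}{\overline{\mathbb{Z}}_+}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\vare}{\varepsilon}
\newcommand{\proofbegin}{\noindent{\bf Proof.} }
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{subsection}
\theoremstyle{change}\theorembodyfont{\em}
\newtheorem{Thm}{Theorem.}[subsection]
\newtheorem{Lem}[Thm]{Lemma.}
\newtheorem{Pro}[Thm]{Proposition.}
\newtheorem{Cor}[Thm]{Corollary.}
\newtheorem{Def}[Thm]{Definition.}
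\newtheorem{LemA}{Lemma.}[section]
\theorembodyfont{\rm}
\newtheorem{Rem}[Thm]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Neighbouring outliers in INAR(1) models:\\[2mm]
minimax rates when the time points are unknown}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the estimation of the offspring mean $\alpha$ and the innovation mean $\mu$ of a stable INAR(1) model from $n$ observations, with the parameters in a compact set. The series contains non-random positive outliers whose number, time points and sizes are unknown, and at most $L$ of them occur in a row. For additive outliers of arbitrary sizes in the stationary Poisson model, both parameters can be estimated at the rate $n^{-1/2}$ for every fixed $L$, although a proportion $L/(L+1)$ of the data may be contaminated. If there are at most $m_n$ such outliers, at most $L_n$ in a row, then this rate is attainable if and only if $\min(L_n,m_n/\sqrt n)$ is bounded. For innovational outliers of bounded average size in the Poisson model, the minimax rate for fixed $L$ is still $n^{-1/2}$ for $\alpha$, but it is $n^{-1/(2L+2)}$ for $\mu$. These two rates persist when the innovation distribution is unknown, provided that its mass at zero stays away from $0$ and $1$ and that moments of order $1$ (for $\alpha$) or $2L+2$ (for $\mu$) of the innovations, the initial value and the outliers are bounded.
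\end{abstract}

\tableofcontents

\section{Introduction}

The integer-valued autoregressive model of order one, INAR(1), of McKenzie \cite{McK} and Al-Osh and Alzaid \cite{AloAlz} is a basic model for dependent counts. Its main parameters are the offspring mean $\alpha$ and the innovation mean $\mu$. In the stable case both can be estimated at the rate $n^{-1/2}$, also when the innovation distribution is unknown; see Drost, van den Akker and Werker \cite{DroAkkWer} for efficient procedures.

Following Fox \cite{Fox}, one distinguishes additive outliers, which change a single observation, from innovational outliers, which enter the dynamics. Barczy, Isp\'any, Pap, Scotto and Silva \cite{Bar} (published in two parts as \cite{BarInn,BarAdd}) brought both types to the INAR(1) model. For one or two outliers of unknown sizes at known time points, they proved that the conditional least squares (CLS) estimators of $\alpha$ and $\mu$ remain asymptotically normal at the rate $n^{-1/2}$, whereas the estimators of the sizes have random limits. For two additive outliers they had to separate the neighbouring case from the non-neighbouring one. This distinction affects the limits of the estimated sizes, but not the asymptotics for $\alpha$ and $\mu$. Later work on counts with outliers at unknown time points includes the Bayesian detection method of Silva and Pereira \cite{SilPer} and, for INGARCH models, the tests of Fokianos and Fried \cite{FokFri}.

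For real-valued series, Martin and Yohai \cite{MarYoh} compared the influence of isolated outliers with that of patches, Justel, Pe\~na and Tsay \cite{JusPenTsa} studied the detection of patches, and Bhatia, Jain, Kamalaruban and Kar \cite{Bha} studied Gaussian autoregressions with $O(n/\log n)$ additive outliers. The closest minimax results that we know concern independent observations, some of which are shifted by unknown amounts. For Gaussian noise and a fixed proportion of shifted observations the optimal rates are logarithmic; see Carpentier, Delattre, Roquain and Verzelen \cite{Car} for positive shifts and Kotekal and Gao \cite{KotGao} for arbitrary ones. Diakonikolas, Iakovidis, Kane and Liu \cite{Dia} treat other noise distributions. These minimax results restrict the number of the outliers, and their arrangement plays no role.

In this paper we ask how far the rate $n^{-1/2}$ of \cite{Bar} extends to many outliers at unknown time points. As in \cite{Bar}, the outliers are non-random positive integers. The answer is governed by the number of neighbouring outliers. Suppose that the parameters lie in a compact set and that at most $L$ outliers occur in a row, where $L$ is fixed and known. With no further restriction on the number of the outliers, the minimax rates are as follows.
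\begin{center}
\begin{tabular}{lllcc}
outliers & model & sizes & $\alpha$ & $\mu$\\ \hline
additive & stationary Poisson & arbitrary & \rule{0pt}{14pt}$n^{-1/2}$ & $n^{-1/2}$\\
innovational & Poisson & bounded on average & $n^{-1/2}$ & $n^{-1/(2L+2)}$
\end{tabular}
\end{center}
The second line remains valid for an unknown innovation distribution whose mass at zero stays away from $0$ and $1$. There we need bounded moments of order $1$ for $\alpha$, and of order $2L+2$ for $\mu$. In particular, innovational outliers that are never neighbouring already slow the estimation of $\mu$ down to $n^{-1/4}$.

Two lower bounds locate the point at which the rate $n^{-1/2}$ is lost in the Poisson model. With at most $m_n$ additive outliers, at most $L_n$ in a row, it is attainable if and only if $\min(L_n,m_n/\sqrt n)$ is bounded (Corollary \ref{COR_ADD}). With at most $m_n$ innovational outliers of bounded average size and fixed $L$, the minimax rate for $\mu$ is
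\[
 n^{-1/2}+\min\big\{m_n/n,\ n^{-1/(2L+2)}\big\}
\]
(Theorem \ref{THM_MU}).

The upper bounds start from an observation in \cite{Bar}: the random limit of the estimated size of an outlier has the true size as its mean. We use that the product of $L+1$ consecutive sizes is zero, whichever of the time points is free of outliers. Unbiased estimators of such products yield exact estimating equations, and no outlier has to be located. The main work is to show that these equations do not degenerate, however heavy the contamination is. Our results concern rates only. We derive no limit distributions, the estimators are not designed for computation, and their window length and constants come from a compactness argument, so that their dependence on $L$ is not quantified.

Section \ref{SEC_MODEL} fixes the notation and describes a minimum distance method. Additive outliers are treated in Section \ref{SEC_ADD} and innovational outliers in Section \ref{SEC_INN}. Three auxiliary lemmas are collected in Section \ref{SEC_APP}.

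\section{The INAR(1) model}\label{SEC_MODEL}

\subsection{The model and its Poisson representation}

Write $\NN=\{1,2,\ldots\}$, $\ZZ_+=\NN\cup\{0\}$ and $\oZ=\ZZ_+\cup\{\infty\}$. An INAR(1) process satisfies
\[
 X_k=\alpha\circ X_{k-1}+\vare_k,\qquad k\in\NN .
\]
Here each of the $X_{k-1}$ individuals present at time $k-1$ survives with probability $\alpha$, the number of survivors is $\alpha\circ X_{k-1}$, and $\vare_k$ new individuals arrive. The innovations $\vare_k$ are i.i.d.\ with values in $\ZZ_+$ and mean $\mu$. The survival indicators, the innovations and $X_0$ are independent. Throughout the paper we fix
\[
 \Pi:=[\alpha_-,\alpha_+]\times[\mu_-,\mu_+],\qquad 0<\alpha_-<\alpha_+<1,\quad 0<\mu_-<\mu_+<\infty .
\]

For Poisson innovations we use the familiar description of the process as an infinite server queue (cf.\ McKenzie \cite{McK2}). Let $p=(\alpha,\mu)$, and classify the individuals by the finite interval $I\subset\ZZ$ during which they are present. The numbers $Z_I$ of individuals in these classes are independent Poisson variables, and
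\begin{equation}\label{INTERVALS}
 X_k=\sum_{I\ni k}Z_I,\qquad \EE Z_I=\nu_{|I|}(p),\qquad \nu_\ell(p):=\mu(1-\alpha)\alpha^{\ell-1}.
\end{equation}
Using all intervals gives the stationary process, and using only $I\subset\NN$ gives the process with $X_0=0$. Put
\[
 \lambda:=\frac{\mu}{1-\alpha},\qquad \kappa_p(d):=\lambda\alpha^d,\quad d\in\ZZ_+ .
\]
In the stationary process, the number of individuals present at both times $k$ and $k+d$ is Poisson with mean $\kappa_p(d)$. Let $S=\{s_1<\cdots<s_j\}$ and $X_S:=(X_k)_{k\in S}$. An interval that contains $i\geq1$ points of $S$ contains $i-1$ pairs of successive points of $S$. Hence
\begin{equation}\label{ZEROS}
 \PP(X_S=0)=e^{-\Lambda_p(S)},\qquad \Lambda_p(S):=\lambda|S|-\sum_{i=2}^{j}\kappa_p(s_i-s_{i-1}),
\end{equation}
with $\Lambda_p(\emptyset)=0$.

Two families of independent Poisson variables with means $(a_I)$ and $(a'_I)$ have Hellinger affinity $\exp\{-\frac12\sum_I(\sqrt{a_I}-\sqrt{a'_I})^2\}$. Their total variation distance therefore satisfies
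\begin{equation}\label{TV}
 d_{\rm TV}^2\leq\sum_I\Big(\sqrt{a_I}-\sqrt{a'_I}\Big)^2 .
\end{equation}
We shall apply this to $p_0:=(\alpha_-,\mu_-)$ and $p_1:=(\alpha_-+\delta,\mu_-+\delta)$. For every $b\in(\alpha_-,1)$, the mean value theorem gives a constant $C$ such that, for all sufficiently small $\delta>0$ and all $\ell\in\NN$,
\begin{equation}\label{NU}
 |\nu_\ell(p_1)-\nu_\ell(p_0)|\leq C\delta b^\ell,\qquad
 \Big(\sqrt{\nu_\ell(p_1)}-\sqrt{\nu_\ell(p_0)}\Big)^2\leq C\delta^2b^\ell .
\end{equation}

\subsection{Admissible outliers and rates of estimation}

The outliers are described by a non-random vector $\theta=(\theta_1,\ldots,\theta_n)\in\ZZ_+^n$, where $\theta_k$ is the size of the outlier at time $k$. The time point $k$ is \emph{clean} if $\theta_k=0$. We put $\theta_k:=0$ for $k=0$ and for $k>n$.

\begin{Def}
Let $L\in\NN$. A finite or infinite sequence is $L$-admissible if there is a zero among any $L+1$ consecutive terms. For $0\leq m\leq n$, let $\Theta_n(L,m)$ be the set of $L$-admissible $\theta\in\ZZ_+^n$ with at most $m$ non-zero terms.
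\end{Def}

Thus $L=1$ means that no two outliers are neighbouring, and $m=n$ places no restriction on their number.

By a \emph{model} $P$ we mean a specification of all parameters, including $\theta$. It determines the law of the observations $Y_0,\ldots,Y_n$.

\begin{Def}
Let $(\cC_n)$ be a sequence of classes of models, and let $\tau$ be $\alpha$ or $\mu$. A rate $v_n$ is attainable for $\tau$ over $\cC_n$ if there are estimators $\widehat\tau_n$ with
\[
 \lim_{t\to\infty}\limsup_{n\to\infty}\sup_{P\in\cC_n}\PP_P(|\widehat\tau_n-\tau|>tv_n)=0 .
\]
It is a lower rate if there is $c>0$ such that, for all $n$,
\[
 \inf_{\widehat\tau_n}\sup_{P\in\cC_n}\PP_P(|\widehat\tau_n-\tau|\geq cv_n)\geq 1/4 .
\]
It is the minimax rate if it has both properties.
\end{Def}

The letters $c$ and $C$ stand for positive constants that may change from line to line. They never depend on $n$, on $m$ or on the particular model in a class. We first record the classical bound in the absence of outliers.

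\begin{Pro}\label{PRO_PARAM}
In the Poisson INAR(1) model with $p\in\Pi$ and without outliers, stationary or started from $0$, the rate $n^{-1/2}$ is a lower rate for $\alpha$ and for $\mu$.
\end{Pro}

\proofbegin
There are $n+\ell$ intervals of length $\ell$ that meet $\{0,\ldots,n\}$. By \eqref{INTERVALS}, \eqref{TV} and \eqref{NU}, the laws of the observations under $p_0$ and $p_1$ satisfy $d_{\rm TV}^2\leq Cn\delta^2$. Take $\delta=cn^{-1/2}$ and apply Lemma \ref{LEM_PRIORS}.
\proofend

\subsection{Minimum distance estimation}

We use the minimum distance principle; see Donoho and Liu \cite{DonLiu} for its role in robust estimation. For a finite signed measure $Q$ on sequences $(Y_0,Y_1,\ldots)$ with terms in $\oZ$, and for $N\in\NN$, put
\[
 \|Q\|_N:=\sum_{S\subset\{0,\ldots,N\}}\ \sum_{y\in\ZZ_+^S}2^{-|y|}\,|Q(Y_S=y)|,\qquad |y|:=\sum_{k\in S}y_k .
\]
This seminorm increases with $N$ and depends only on the marginal of $(Y_0,\ldots,Y_N)$. For $n\geq2N$, let $\widehat Q_n$ be the empirical distribution of the windows $(Y_t,\ldots,Y_{t+N})$, $t=0,\ldots,n-N$, and let $\overline Q_P:=\EE_P\widehat Q_n$. A \emph{minimum distance estimator} over $\cC_n$ with window length $N$ is a model $\widehat P\in\cC_n$ that minimizes $\|\widehat Q_n-\overline Q_{\widehat P}\|_N$ up to an error of $1/n$. The sample space is countable, so any choice is measurable.

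The following lemma covers both types of outliers.

\begin{Lem}\label{LEM_MD}
Suppose that under every $P\in\cC_n$ the differences $Y_k-V_k$ are non-random, where $V_k=\alpha\circ V_{k-1}+\eta_k$ with independent, not necessarily identically distributed, innovations $\eta_k$. Suppose also that $\alpha\leq\alpha_+$ and $\sum_{k=0}^n\EE V_k\leq K_1n$. Then
\[
 \sup_{P\in\cC_n}\EE_P\|\overline Q_{\widehat P}-\overline Q_P\|_N\leq Cn^{-1/2},\qquad n\geq 2N,
\]
where $C$ depends only on $N$, $\alpha_+$ and $K_1$.
\end{Lem}

\proofbegin
Fix $S$ and $y$, and let $H_t$ be the indicator of $\{Y_{t+k}=y_k,\ k\in S\}$. For $s>t+N$, let $H'_s$ be obtained from $H_s$ by leaving out of $V$ the individuals that were present at time $t+N$. Then $H'_s$ is independent of $H_t$. It equals $H_s$ unless one of these individuals survives until time $s$. Hence
\[
 |\operatorname{Cov}(H_t,H_s)|\leq\PP(H_s\neq H'_s)\leq\alpha_+^{s-t-N}\,\EE V_{t+N}.
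\]
The covariances with $|s-t|\leq N$ are at most $1$. Summation gives $\operatorname{Var}\widehat Q_n(Y_S=y)\leq C/n$, uniformly in $S$ and $y$, and so $\EE_P\|\widehat Q_n-\overline Q_P\|_N\leq Cn^{-1/2}$. Finally, $\|\overline Q_{\widehat P}-\overline Q_P\|_N\leq2\|\widehat Q_n-\overline Q_P\|_N+1/n$.
\proofend

\section{The INAR(1) model with additive outliers}\label{SEC_ADD}

\subsection{The model}

\begin{Def}
The class $\cA_n(L,m)$ consists of the models
\[
 Y_k=X_k+\theta_k,\qquad k=0,\ldots,n,
\]
where $X$ is a stationary Poisson INAR(1) process with parameter $p\in\Pi$, and $\theta\in\Theta_n(L,m)$.
\end{Def}

Averaging over the windows turns $\theta$ into a random sequence. Let $\cK$ be the set of pairs $(p,A)$, where $p\in\Pi$ and $A$ is a probability measure on the $L$-admissible sequences $(\theta_k)_{k\in\ZZ_+}$ with terms in $\oZ$. These sequences form a compact metric space, so $\cK$ is compact for weak convergence. Let $Q_{p,A}$ be the law of $X+\theta$, where $\theta$ has law $A$ and is independent of $X$. For finite $S$ and $y\in\ZZ_+^S$, the probability
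\[
 Q_{p,A}(Y_S=y)=\sum_{0\leq z\leq y}A(\theta_S=z)\,\PP(X_S=y-z)
\]
is continuous on $\cK$. For $P\in\cA_n(L,m)$, the measure $\overline Q_P$ is a marginal of $Q_{p,A}$, where $A$ is the empirical distribution of the shifted sequences $(\theta_{t+k})_{k\in\ZZ_+}$, $t=0,\ldots,n-N$.

\subsection{Boundedly many neighbouring outliers, estimation of the offspring and innovation means}

Admissible outliers cannot hide a change of the parameter, not even to first order.

\begin{Pro}\label{PRO_ADD}
For every $L\in\NN$ there are $N$ and $C$ such that
\[
 |p-p'|\leq C\,\|Q_{p,A}-Q_{p',A'}\|_N\qquad\text{for all }(p,A),(p',A')\in\cK .
\]
\end{Pro}

\proofbegin
We construct estimating functions and then check the two hypotheses of Lemma \ref{LEM_COMPACT}.

\smallskip\noindent\emph{Step 1: estimating functions.} For $M\geq L+1$ put
\[
 \psi_M:=\sum_{S\subset\{1,\ldots,M\}}(-1)^{|S|}e^{\Lambda_{p'}(S)}\,\bone\{Y_S=0\}.
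\]
Let $T=T(\theta)$ be the set of clean time points in $\{1,\ldots,M\}$. It is not empty. We have $Y_S=0$ if and only if $S\subset T$ and $X_S=0$, so \eqref{ZEROS} gives
\begin{equation}\label{PSI}
 \int\psi_M\,dQ_{p,A}=\int\sum_{S\subset T}(-1)^{|S|}e^{\Lambda_{p'}(S)-\Lambda_p(S)}\,dA .
\end{equation}
In particular, $\int\psi_M\,dQ_{p',A'}=0$ for every $A'$. Therefore
\begin{equation}\label{PSI_BOUND}
 \Big|\int\psi_M\,dQ_{p,A}\Big|\leq C\,\|Q_{p,A}-Q_{p',A'}\|_{3L+2},\qquad L+1\leq M\leq3L+2 .
\end{equation}

\smallskip\noindent\emph{Step 2: the local inequality.} Let $d(T):=\max T-\min T$. We claim that
\begin{equation}\label{DIAM}
 \sum_{S\subset T}(-1)^{|S|}\Lambda_p(S)=-\kappa_p(d(T)).
\end{equation}
This is clear if $|T|=1$. If $|T|\geq2$, then $\sum_{S\subset T}(-1)^{|S|}|S|=0$. Two points $s<t$ of $T$ are successive points of $S$ exactly when $S=\{s,t\}\cup S'$ with $S'\subset T\setminus[s,t]$. The sum of $(-1)^{|S|}$ over these sets is $1$ if $s=\min T$ and $t=\max T$, and it is $0$ otherwise. This proves \eqref{DIAM}. Expanding the exponential in \eqref{PSI}, we obtain, uniformly in $A$ and in $L+1\leq M\leq 3L+2$,
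\begin{equation}\label{PSI_EXP}
 \int\psi_M\,dQ_{p,A}=\int\big[\kappa_p(d(T))-\kappa_{p'}(d(T))\big]\,dA+O(|p-p'|^2).
\end{equation}

We now choose $M$ so that the integrand has constant sign. Put $u:=\log(\lambda/\lambda')$ and $v:=\log(\alpha/\alpha')$, so that $\log\kappa_p(d)-\log\kappa_{p'}(d)=u+dv$. By admissibility,
\[
 d(T)\in[0,L]\ \text{ if }M=L+1,\qquad d(T)\in[L+1,3L+1]\ \text{ if }M=3L+2 .
\]
If $v\neq0$, one of these two intervals has distance at least $1/2$ from $-u/v$, and we take the corresponding $M$. If $v=0$, we take either. On the chosen interval, $u+dv$ has constant sign and $|u+dv|\geq|v|/2$. Consequently
\[
 |u|+|v|\leq|u+dv|+(3L+2)|v|\leq(6L+5)|u+dv| .
\]
Since $\Pi$ is compact, the integrand in \eqref{PSI_EXP} has constant sign and absolute value at least $c|p-p'|$. Together with \eqref{PSI_BOUND}, this gives $\delta_0>0$ such that
\[
 |p-p'|\leq C\|Q_{p,A}-Q_{p',A'}\|_{3L+2}\qquad\text{whenever }|p-p'|\leq\delta_0 .
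\]

\smallskip\noindent\emph{Step 3: identifiability.} Suppose that $Q_{p,A}=Q_{p',A'}=:Q$. Fix $M\geq2L+2$, and let $\pi_t:=Q(Y_1\geq t,\ldots,Y_M\geq t)$ for $t\in\NN$. Under $(p,A)$, this event occurs if exactly $t$ individuals are present throughout $\{1,\ldots,M\}$. Hence
\[
 \pi_t\geq e^{-\kappa_p(M-1)}\kappa_p(M-1)^t/t! .
\]
Under $(p',A')$, the event forces $X\geq t$ at the first and the last clean time point in $\{1,\ldots,M\}$. Their distance $d$ lies in $[M-1-2L,M-1]$. With $\kappa:=\kappa_{p'}(d)$, the representation \eqref{INTERVALS} gives $\EE(1+x)^{X_0}(1+z)^{X_d}=\exp(\lambda'x+\lambda'z+\kappa xz)$. Thus
\[
 \PP(X_0\geq t,X_d\geq t)\leq\EE\binom{X_0}{t}\binom{X_d}{t}
 =\sum_{j=0}^t\frac{\kappa^{t-j}(\lambda')^{2j}}{(t-j)!\,(j!)^2}
 \leq\frac{\kappa^t}{t!}\,e^{2\lambda'\sqrt{t/\kappa}} .
\]
Comparing the two resulting bounds for $(t!\,\pi_t)^{1/t}$ as $t\to\infty$, we find
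\[
 \lambda\alpha^{M-1}\leq\lambda'(\alpha')^{M-1-2L}.
\]
Letting $M\to\infty$ gives $\alpha\leq\alpha'$, and by symmetry $\alpha=\alpha'$.

Suppose that $\mu\ne\mu'$, say $\mu>\mu'$. Then $\Lambda_p-\Lambda_{p'}=\Lambda_{p''}$ with $p'':=(\alpha,\mu-\mu')$. By inclusion and exclusion, the integrand in \eqref{PSI} is the probability that a stationary process with parameter $p''$ is positive on $T$. This probability is positive, which contradicts \eqref{PSI_BOUND}. Hence $p=p'$, and Lemma \ref{LEM_COMPACT} completes the proof.
\proofend

\begin{Thm}\label{THM_ADD}
For every fixed $L\in\NN$, the minimax rate over $\cA_n(L,n)$ is $n^{-1/2}$, both for $\alpha$ and for $\mu$.
\end{Thm}

\proofbegin
Take $N$ from Proposition \ref{PRO_ADD}, and let $\widehat p_n$ be the parameter of a minimum distance estimator. That proposition and Lemma \ref{LEM_MD}, with $V=X$, give $\EE_P|\widehat p_n-p|\leq Cn^{-1/2}$ uniformly over the class. The lower bound is Proposition \ref{PRO_PARAM}.
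\proofend

\subsection{Many neighbouring outliers, a lower bound}

The bound on the number of neighbouring outliers cannot be allowed to grow, however slowly.

\begin{Thm}\label{THM_ADD_LOWER}
For every $\beta\in(\alpha_-,1)$ there is $c>0$, depending only on $\beta$ and $\Pi$, such that for all $n,L\in\NN$, all $1\leq m\leq n$ and $\tau\in\{\alpha,\mu\}$,
\[
 \inf_{\widehat\tau_n}\sup_{P\in\cA_n(L,m)}
 \PP_P\Big(|\widehat\tau_n-\tau|\geq c\min\Big\{\frac mn,\frac{\beta^{-L/2}}{\sqrt n}\Big\}\Big)\geq\frac14 .
\]
\end{Thm}

\proofbegin
We raise two Poisson intensities to their maximum, in analogy with the usual lower bound for Huber's contamination model (Chen, Gao and Ren \cite{CheGaoRen}). Fix $b\in(\alpha_-,\beta)$, and define $p_0$ and $p_1$ as in \eqref{NU}, with
\[
 \delta:=c_0\min\{m/n,\ \beta^{-L/2}n^{-1/2}\}\leq c_0 ,
\]
where $c_0$ is small. The constants in this proof do not depend on $L$ or $c_0$.

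Let $\cJ$ be the family of intervals in $\{1,\ldots,n\}$ of length at most $L$. Under $p_i$, $i=0,1$, we use the random outliers
\[
 \theta_k:=\sum_{I\in\cJ,\ I\ni k}Z'_I ,
\]
where the $Z'_I$ are independent Poisson variables, independent of $X$, with means $\big(\nu_{|I|}(p_{1-i})-\nu_{|I|}(p_i)\big)^+$.

Under both hypotheses, $Y_k$ is a sum of independent Poisson variables indexed by the intervals $I\ni k$, and the two means agree for $I\in\cJ$. Consider the other intervals of length $\ell$ that meet $\{0,\ldots,n\}$. If $\ell\leq L$, they contain $0$ or $n+1$, so there are at most $2\ell$ of them. If $\ell>L$, there are $n+\ell$. By \eqref{TV} and \eqref{NU}, the two laws of the observations satisfy
\[
 d_{\rm TV}^2\leq C\delta^2(1+nb^L)\leq Cc_0^2 .
\]

It remains to bound the probability that $\theta\notin\Theta_n(L,m)$. The expected number of outliers is at most $n\sum_\ell C\delta\ell b^\ell\leq Cc_0m$. So their number exceeds $m$ with probability at most $Cc_0$.

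Suppose next that $\theta_k,\ldots,\theta_{k+L}$ are all positive. Choose an interval $I_1\ni k$ with $Z'_{I_1}>0$, then an interval $I_2\ni1+\max I_1$ with $Z'_{I_2}>0$, and so on until $k+L$ is covered. This yields distinct intervals $I_1,\ldots,I_j$ whose lengths satisfy $\ell_1+\cdots+\ell_j>L$. Each length is at most $L$, so $j\geq2$. Given $k$ and the lengths, there are at most $\ell_1\cdots\ell_j$ such chains. Hence, for small $c_0$, the probability that $\theta$ is not $L$-admissible is at most
\[
 n\sum_{j\geq2}\ \sum_{\ell_1+\cdots+\ell_j>L}\ \prod_{i=1}^jC\delta\ell_ib^{\ell_i}
 \leq n\beta^L\sum_{j\geq2}\Big(C\delta\sum_{\ell\geq1}\ell(b/\beta)^\ell\Big)^j
 \leq Cn\beta^L\delta^2\leq Cc_0^2 .
\]
For sufficiently small $c_0$, Lemma \ref{LEM_PRIORS} gives the assertion with $c=c_0/2$.
\proofend

\begin{Cor}\label{COR_ADD}
Let $\tau\in\{\alpha,\mu\}$. The rate $n^{-1/2}$ is attainable for $\tau$ over $\cA_n(L_n,m_n)$ if and only if the sequence $\min(L_n,m_n/\sqrt n)$ is bounded.
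\end{Cor}

\proofbegin
If the sequence is unbounded, then so is $\min\{m_n/\sqrt n,\beta^{-L_n/2}\}$, and Theorem \ref{THM_ADD_LOWER} excludes the rate $n^{-1/2}$.

Suppose that it is bounded by $B\in\NN$. For those $n$ with $L_n\leq B$, use the estimator of Theorem \ref{THM_ADD} with $L=B$. For the other $n$ we have $m_n\leq B\sqrt n$, and we use a minimum distance estimator with $N=1$. By \eqref{ZEROS}, the probabilities $\overline Q_P(Y_0=0)$ and $\overline Q_P(Y_0=Y_1=0)$ differ from $e^{-\lambda}$ and $e^{-\lambda-\mu}$, respectively, by at most $2m_n/n$. The map $p\mapsto(e^{-\lambda},e^{-\lambda-\mu})$ is bi-Lipschitz on $\Pi$. Hence $|p-p'|\leq C(\|\overline Q_P-\overline Q_{P'}\|_1+m_n/n)$ for any two models in the class, and Lemma \ref{LEM_MD} applies.
\proofend

\begin{Rem}
If $\liminf m_n/n>0$ and $\liminf L_n/\log n>1/\log(1/\alpha_-)$, then Theorem \ref{THM_ADD_LOWER} rules out even uniformly consistent estimation of $\alpha$ or $\mu$. We have not determined the minimax rate for $L_n$ growing more slowly.
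\end{Rem}

\section{The INAR(1) model with innovational outliers}\label{SEC_INN}

\subsection{The model and some preliminaries}

Fix $r\in\NN$ and $K>2$.

\begin{Def}
The class $\cI^r_n(L,m)$ consists of the models
\begin{equation}\label{INN}
 Y_k=\alpha\circ Y_{k-1}+\vare_k+\theta_k,\qquad k=1,\ldots,n,
\end{equation}
with $\alpha\in[\alpha_-,\alpha_+]$, $\theta\in\Theta_n(L,m)$ and
\[
 \frac1K\leq\PP(\vare_1=0)\leq1-\frac1K,\qquad \EE\vare_1^r\leq K,\qquad \EE Y_0^r\leq K,\qquad \frac1n\sum_{k=1}^n\theta_k^r\leq K .
\]
The subclass in which $\vare_1$ is Poisson with mean $\mu\in[\mu_-,\mu_+]$ is denoted by $\cP^r_n(L,m)$.
\end{Def}

We assume that $K$ is so large that all these Poisson laws satisfy the conditions on $\vare_1$. Note that $\cI^r_n(L,m)\subset\cI^1_n(L,m)$. Some restriction on the sizes is needed for estimating $\mu$; see Remark \ref{REM_SIZE}. Taking expectations in \eqref{INN} gives
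\begin{equation}\label{MEAN}
 \sum_{k=0}^n\EE Y_k\leq\frac{3Kn}{1-\alpha_+},
\end{equation}
so Lemma \ref{LEM_MD} applies with $V=Y$.

Put $K_2:=6K/(1-\alpha_+)$. In this section, $\cK$ is the set of triples $x=(\alpha,G,A)$ of the following kind:
\begin{itemize}
\item $\alpha\in[\alpha_-,\alpha_+]$;
\item $G$ is the generating function of an innovation distribution with mean at most $K$ and with $1/K\leq G(0)\leq1-1/K$;
\item $A$ is the law of a $\ZZ_+$-valued sequence $(Y_0,\theta_1,\theta_2,\ldots)$ in which every term has mean at most $K_2$ and $(\theta_k)_{k\in\NN}$ is $L$-admissible.
\end{itemize}
By Prokhorov's theorem and Fatou's lemma, $\cK$ is compact for weak convergence. Given $x$, we run \eqref{INN} with innovations and survival indicators independent of $(Y_0,\theta)$. We write $Q_x$ for the law of $Y$, $\EE_x$ for the expectation, and $\cF_k:=\sigma(\theta,Y_0,\ldots,Y_k)$. On a countable discrete space, weak convergence implies convergence in total variation. It follows that $Q_x(Y_S=y)$ is continuous in $x$ for finite $S$.

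For $P\in\cI^1_n(L,m)$ and $n\geq2N$, the measure $\overline Q_P$ is a marginal of $Q_x$, where $A$ is the average of the laws of $(Y_t,\theta_{t+1},\theta_{t+2},\ldots)$ over $t=0,\ldots,n-N$. By \eqref{MEAN}, this triple lies in $\cK$ whatever $N$ is, and
\begin{equation}\label{FRACTION}
 A(\theta_1\neq0)\leq2m/n .
\end{equation}

Our estimating functions involve the unknown $G$ only through one number. Put
\[
 w:=\frac{1-\alpha_+}2,\qquad \rho_G:=\frac{G(w)}{G(0)}\in[1,K],\qquad \iota_k:=\bone\{\theta_k=0\}.
\]
For $a\in[\alpha_-,\alpha_+]$ and $\rho\in[1,K]$, define
\[
 W_k(a,\rho):=\frac{w^{Y_k}}{(1-a+aw)^{Y_{k-1}}}-\frac{\rho\,\bone\{Y_k=0\}}{(1-a)^{Y_{k-1}}},
 \qquad \Psi_M(a,\rho):=w^{Y_0}\prod_{k=1}^MW_k(a,\rho).
\]
Since $|W_k(a,\rho)|\leq(1+K)w^{Y_k}(2w)^{-Y_{k-1}}$, we have
\begin{equation}\label{PSI_SIZE}
 |\Psi_M(a,\rho)|\leq(1+K)^M\,2^{-(Y_0+\cdots+Y_M)}.
\end{equation}
Differentiation in $(a,\rho)$ only introduces factors of polynomial growth in $Y_0,\ldots,Y_M$. So, for fixed $M$, the partial derivatives of $\Psi_M$ of order at most two are uniformly bounded.

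Under $x$ we have $\EE_x(z^{Y_k}\mid\cF_{k-1})=(1-\alpha+\alpha z)^{Y_{k-1}}G(z)z^{\theta_k}$ for $z\in[0,1]$, where $0^0=1$. Taking $z=w$ and $z=0$ gives $\EE_x(W_k(\alpha,\rho)\mid\cF_{k-1})=G(0)w^{\theta_k}(\rho_G-\rho\iota_k)$. Hence
\begin{equation}\label{PRODUCT}
 \EE_x\Psi_M(\alpha,\rho)=G(0)^M\,\EE_x\Big[w^{Y_0+\theta_1+\cdots+\theta_M}\prod_{k=1}^M(\rho_G-\rho\iota_k)\Big].
\end{equation}
In particular, $\EE_x\Psi_M(\alpha,\rho_G)=0$ for $M\geq L+1$. We shall also use Jensen's inequality in the form
\begin{equation}\label{JENSEN}
 \EE_x\,w^{Y_0+\theta_1+\cdots+\theta_M}\geq w^{(M+1)K_2}.
\end{equation}

\subsection{Boundedly many neighbouring outliers, estimation of the offspring mean}

By \eqref{PRODUCT}, a long product is very insensitive to errors in $\rho$. We show that it nevertheless reacts to errors in $a$ at first order.

\begin{Lem}\label{LEM_DERIV}
For every $M\geq2L+2$ there is $c>0$ such that $\EE_x\,\partial_a\Psi_M(\alpha,\rho_G)\leq-c$ for all $x\in\cK$.
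\end{Lem}

\proofbegin
Write $W_k$ and $\dot W_k$ for $W_k(a,\rho_G)$ and its derivative in $a$ at $a=\alpha$. Put
\[
 \phi:=1-\alpha+\alpha w,\qquad \omega:=\frac{\alpha w}{\phi},\qquad h_k:=G(w)w^{\theta_k},\qquad
 e_k:=\theta_k+\frac{\EE(\vare_1w^{\vare_1})}{G(w)} .
\]
The conditional generating function of $Y_k$ and its derivative at $w$ yield
\begin{align*}
 \EE_x(W_k\mid\cF_{k-1})&=h_k(1-\iota_k),\\
 \EE_x(\dot W_k\mid\cF_{k-1})&=h_kY_{k-1}\Big(\frac{1-w}{\phi}-\frac{\iota_k}{1-\alpha}\Big),\\
 \EE_x(Y_kW_k\mid\cF_{k-1})&=h_k(\omega Y_{k-1}+e_k).
\end{align*}
Let $u_k:=\EE_x(W_1\cdots W_kY_k\mid\cF_0)/(h_1\cdots h_k)$, with $u_0=Y_0$. The first and third formulae give
\[
 u_k=\omega u_{k-1}+e_k\prod_{j=1}^{k-1}(1-\iota_j).
\]
The set $\{1,\ldots,M\}$ contains at least two clean time points. Let $t\geq2$ be the last one; it is $\cF_0$-measurable. Since an earlier time point is clean, $u_k=\omega u_{k-1}$ for $k\geq t$. Moreover, $u_{t-1}\geq\omega^{t-2}u_1\geq\omega^Me_1$. Markov's inequality gives $\PP(1\leq\vare_1\leq2K^2)\geq1/(2K)$, so $e_1\geq w^{2K^2}/(2K)$. Thus $u_{t-1}\geq c$.

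Now differentiate the product $W_1\cdots W_M$ and condition on $\cF_0$. The term containing $\dot W_k$ has mean zero if $k<t$, because of the factor $W_t$. The means of the remaining terms add up to
\[
 h_1\cdots h_M\sum_{k=t}^Mu_{k-1}\Big(\frac{1-w}\phi-\frac{\iota_k}{1-\alpha}\Big)
 =h_1\cdots h_M\,u_{t-1}\Big(\frac{1-w}\phi\sum_{j=0}^{M-t}\omega^j-\frac1{1-\alpha}\Big).
\]
Since $\phi(1-\omega)=1-\alpha$, the last bracket is at most $-w/(1-\alpha)$. Multiply by $w^{Y_0}$, take expectations, and use $G(w)\geq1/K$ and \eqref{JENSEN}.
\proofend

This leads to a counterpart of Proposition \ref{PRO_ADD}.

\begin{Pro}\label{PRO_INN}
For every $L\in\NN$ there are $N$ and $C$ with the following property. For all $x=(\alpha,G,A)$ and $x'=(\alpha',G',A')$ in $\cK$, with $\Delta:=\|Q_x-Q_{x'}\|_N$,
\begin{enumerate}
\item[\upshape(i)] $|\alpha-\alpha'|\leq C\Delta$,
\item[\upshape(ii)] $|\rho_G-\rho_{G'}|^{L+1}\leq C\Delta$,
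\item[\upshape(iii)] $|\rho_G-\rho_{G'}|\leq C\big(\Delta+A(\theta_1\neq0)+A'(\theta_1\neq0)\big)$.
\end{enumerate}
\end{Pro}

\proofbegin
Write $\rho:=\rho_G$ and $\rho':=\rho_{G'}$. By symmetry, assume that $\gamma:=\rho-\rho'\geq0$. Put
\[
 \delta:=|\alpha-\alpha'|,\qquad M:=(L+1)(L+2),\qquad \Delta_0:=\|Q_x-Q_{x'}\|_M .
\]

\smallskip\noindent\emph{Step 1: short products.} By \eqref{PSI_SIZE} and the bound on the derivatives,
\[
 |\EE_x\Psi_j(\alpha,\rho')-\EE_{x'}\Psi_j(\alpha',\rho')|\leq C(\delta+\Delta_0),\qquad j\leq M .
\]
Each factor $\rho-\rho'\iota_k$ is at least $\gamma$. So \eqref{PRODUCT} and \eqref{JENSEN} give $\EE_x\Psi_j(\alpha,\rho')\geq c\gamma^j$. On the other hand, $\EE_{x'}\Psi_j(\alpha',\rho')$ is zero for $j=L+1$ and at most $A'(\theta_1\neq0)$ for $j=1$. Hence
\begin{equation}\label{GAMMA}
 \gamma^{L+1}\leq C(\delta+\Delta_0),\qquad \gamma\leq C\big(\delta+\Delta_0+A'(\theta_1\neq0)\big).
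\end{equation}

\smallskip\noindent\emph{Step 2: the local inequality.} Let $F(\cdot,\cdot):=\EE_x\Psi_M(\cdot,\cdot)$. Since $\EE_{x'}\Psi_M(\alpha',\rho')=0$, we have $|F(\alpha',\rho')|\leq C\Delta_0$. There are at least $L+2$ clean time points in $\{1,\ldots,M\}$, so \eqref{PRODUCT} gives $|F(\alpha,\rho')|\leq C\gamma^{L+2}$. By Taylor's formula,
\[
 F(\alpha',\rho')=F(\alpha,\rho')+(\alpha'-\alpha)\,\partial_aF(\alpha,\rho)+O(\delta^2+\delta\gamma).
\]
Lemma \ref{LEM_DERIV} now yields
\[
 \delta\leq C\big(\Delta_0+\gamma^{L+2}+\delta^2+\delta\gamma\big).
\]
If $\Delta_0<\delta$, then $\gamma\leq C\delta^{1/(L+1)}$ by \eqref{GAMMA}, and the last three terms are $O(\delta^{1+1/(L+1)})$. They can be absorbed in the left-hand side when $\delta$ is small. If $\Delta_0\geq\delta$, there is nothing to prove. So there is $\delta_0>0$ such that $\delta\leq C\Delta_0$ whenever $\delta\leq\delta_0$.

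\smallskip\noindent\emph{Step 3: identifiability.} This step does not use the sign of $\gamma$. Suppose that $Q_x=Q_{x'}$ and, say, $\alpha<\alpha'$. Put $b:=(1-\alpha')/(1-\alpha)<1$. For $t\in\NN$, the event $H:=\{Y_t\geq t\}$ has positive probability: it occurs if $\vare_1,\ldots,\vare_t\geq1$ and no individual dies up to time $t$. For $k>t$, compute the mean of $\bone_H(1-\alpha)^{-Y_{k-1}}\bone\{Y_k=0\}$ first under $x$ and then under $x'$. This gives
\[
 G(0)\,\EE_x(\bone_H\iota_k)=G'(0)\,\EE_{x'}\big(\bone_H\,b^{Y_{k-1}}\iota_k\big)\leq\EE_x\big(\bone_H\,b^{Y_{k-1}}\big).
\]
(Here $G'$ is the generating function belonging to $x'$.) On $H$, and conditionally on $\cF_t$, each of $Y_t,\ldots,Y_{t+L}$ stochastically dominates a binomial variable with parameters $t$ and $\alpha^L$. Sum over $k=t+1,\ldots,t+L+1$, use that at least one $\iota_k$ equals $1$, and divide by the probability of $H$. We obtain
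\[
 G(0)\leq(L+1)\big(1-\alpha^L(1-b)\big)^t ,
\]
which is false for large $t$. Hence $\alpha=\alpha'$.

Lemma \ref{LEM_COMPACT} gives (i) for some $N\geq M$. Then (ii) and (iii) follow from (i) and \eqref{GAMMA}.
\proofend

\begin{Thm}\label{THM_ALPHA}
For all fixed $L,r\in\NN$ and every sequence $0\leq m_n\leq n$, the minimax rate for $\alpha$ is $n^{-1/2}$, both over $\cI^r_n(L,m_n)$ and over $\cP^r_n(L,m_n)$.
\end{Thm}

\proofbegin
Use a minimum distance estimator with $N$ from Proposition \ref{PRO_INN}. Part (i) of that proposition and Lemma \ref{LEM_MD} give $\EE_P|\widehat\alpha_n-\alpha|\leq Cn^{-1/2}$ uniformly over the class. The lower bound is Proposition \ref{PRO_PARAM}, with $Y_0=0$.
\proofend

\subsection{A lower bound for the innovation mean}

Independent Poisson outliers would imitate a larger innovation mean exactly, but they are not admissible. If they have a small mean $\gamma$, then about $n\gamma^{L+1}$ runs of length $L+1$ occur. We remove all these runs in such a way that the change cannot be detected until $n\gamma^{2L+2}$ is of order one.

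\begin{Thm}\label{THM_MU_LOWER}
There is $c>0$, depending only on $\Pi$, $K$ and $r$, such that for all $n,L\in\NN$ and all $1\leq m\leq n$,
\[
 \inf_{\widehat\mu_n}\sup_{P\in\cP^r_n(L,m)}
 \PP_P\Big(|\widehat\mu_n-\mu|\geq c\min\Big\{\frac mn,\ n^{-1/(2L+2)}\Big\}\Big)\geq\frac14 .
\]
The bound holds even if $\alpha$ is known and $Y_0=0$.
\end{Thm}

\proofbegin
Fix $\alpha$, let $Y_0=0$, and put
\[
 \mu:=\mu_-,\qquad \gamma:=c_0\min\{m/n,\ n^{-1/(2L+2)}\},\qquad q:=1-e^{-\gamma}\in[\gamma/2,\gamma],
\]
where $c_0\leq\min\{1/2,\mu_+-\mu_-\}$ is small. The constants in this proof do not depend on $L$ or $c_0$. We compare the innovation mean $\mu+\gamma$ without outliers to the innovation mean $\mu$ with random outliers. In both cases $Y$ arises from $\eta_k:=\vare_k+\theta_k$, $k=1,\ldots,n$, through the same Markov kernel. It is therefore enough to compare the two laws of $\eta$.

\smallskip\noindent\emph{Step 1: the prior.} Let $B_1,\ldots,B_n$ be independent Bernoulli variables with mean $q$ under an auxiliary measure $\PP_0$. Put $\zeta_k:=(B_k-q)/(1-q)$. Then
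\[
 \EE_0\zeta_k=0,\qquad |\zeta_k|\leq1,\qquad \EE_0|\zeta_k|=2q,
\]
and $\zeta_k=1$ if $B_k=1$. Define
\[
 D:=\prod_{k=L+1}^n(1-\zeta_{k-L}\cdots\zeta_{k-1}\zeta_k).
\]
The partial products form a non-negative martingale with mean one, so $D$ is a probability density. Draw $B$ from $D\,d\PP_0$. Since $D=0$ whenever $B$ has $L+1$ consecutive ones, $B$ is $L$-admissible. Each factor of $D$ is at most $2$, so the conditional probability of $B_k=1$ given $B_1,\ldots,B_{k-1}$ is at most $2q$.

Put $\theta_k:=B_kJ_k$, where the $J_k$ are i.i.d., independent of $B$, and have the Poisson law with mean $\gamma$ conditioned to be positive. The expected number of outliers is at most $2n\gamma\leq2c_0m$. Also $\EE\theta_k^r\leq2q\,\EE J_1^r\leq C\gamma$, because $q\,\EE J_1^r$ is the $r$th moment of the Poisson law with mean $\gamma$. By Markov's inequality, for small $c_0$ the vector $\theta$ satisfies all restrictions of $\cP^r_n(L,m)$ with probability at least $7/8$.

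\smallskip\noindent\emph{Step 2: the likelihood ratio.} Let $f_i$ be the mass function of $\eta_k$ given $B_k=i$. Then $f_0$ is Poisson with mean $\mu$, and $f:=(1-q)f_0+qf_1$ is Poisson with mean $\mu+\gamma$. With $g:=f_1/f-1$ we have $f_{B_k}=f\cdot(1+\zeta_kg)$. Further,
\[
 \frac{f_1(y)}{f(y)}=\frac1q\Big(1-\Big(\frac{\mu}{\mu+\gamma}\Big)^y\Big)\leq\frac{2y}{\mu}.
\]
So $g$ has mean zero and variance $\sigma^2\leq C$ under $f$. The density of the law of $\eta$ with respect to $f^{\otimes n}$ is
\[
 \EE_0\Big[D\prod_{k=1}^n\big(1+\zeta_kg(\eta_k)\big)\Big]=\sum_{S\subset\{1,\ldots,n\}}D_S\prod_{k\in S}g(\eta_k),
 \qquad D_S:=\EE_0\Big[D\prod_{k\in S}\zeta_k\Big].
\]
By orthogonality, the chi-square divergence of this law from $f^{\otimes n}$ satisfies
\begin{equation}\label{CHI}
 1+\chi^2=\sum_S\sigma^{2|S|}D_S^2 .
\end{equation}

\smallskip\noindent\emph{Step 3: expansion in connected components.} We bound \eqref{CHI} as one bounds the partition function of a lattice gas (cf.\ Scott and Sokal \cite{ScoSok}). The \emph{components} of a set of integers are its maximal intervals. Multiplying out $D$ gives a signed sum over families of intervals of length $L+1$. Consider the contribution to $D_S$ of a family with union $U$.

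This contribution vanishes if some $\zeta_k$ occurs exactly once. That is the case if $S\not\subset U$. It is also the case if a component of $U$ misses $S$, because the right endpoint of a component lies in exactly one interval of the family. Otherwise the contribution has absolute value at most $(2q)^{|U|}$. At most $2^{|U|}$ families have union $U$. Hence
\[
 |D_S|\leq\sum_{U\in\cU(S)}(4q)^{|U|},
\]
where $\cU(S)$ consists of the sets $U$ with $S\subset U\subset\{1,\ldots,n\}$ all of whose components meet $S$ and have length at least $L+1$. By \eqref{CHI},
\begin{equation}\label{CHI2}
 1+\chi^2\leq\sum_S\ \sum_{U,U'\in\cU(S)}\sigma^{2|S|}(4q)^{|U|+|U'|}.
\end{equation}

Group the terms according to $V:=U\cup U'$. A component $I$ of $V$ contains a component of $U$ or of $U'$, and hence a point of $S$. This point lies in $U\cap U'$, so $I$ contains a component of $U$ and also one of $U'$. Consequently
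\[
 |U\cap I|+|U'\cap I|\geq\max\{|I|,2L+2\}.
\]
Each point of $I$ lies in exactly one of the four sets $U\setminus U'$, $U'\setminus U$, $(U\cap U')\setminus S$ and $S$. Put $z:=4q(3+\sigma^2)$, which is at most $1/2$ for small $c_0$. The terms of \eqref{CHI2} with a given $V$ then add up to at most
\[
 \prod_I(3+\sigma^2)^{|I|}(4q)^{\max\{|I|,2L+2\}}\leq\prod_Iz^{\max\{|I|,2L+2\}},
\]
where $I$ runs through the components of $V$. There are at most $n$ intervals of each length, so
\[
 \log(1+\chi^2)\leq n\sum_{\ell\geq L+1}z^{\max\{\ell,2L+2\}}\leq n(L+3)z^{2L+2}\leq n(2z)^{2L+2}\leq(Cc_0)^{2L+2}.
\]
For small $c_0$ we get $d_{\rm TV}\leq\frac12\sqrt{\chi^2}\leq1/4$. Lemma \ref{LEM_PRIORS} gives the assertion with $c=c_0/2$.
\proofend

\subsection{Boundedly many neighbouring outliers, estimation of the innovation mean}

The lower bound is sharp. When the innovation distribution is unknown, it is attained by multiplying $L+1$ consecutive residuals $Y_k-\alpha Y_{k-1}-\mu$. These residuals are the random limits found in \cite{Bar} for the CLS estimators of the sizes.

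\begin{Thm}\label{THM_MU}
Let $L\in\NN$ be fixed.
\begin{enumerate}
\item[\upshape(i)] For every $r\in\NN$ and every sequence $0\leq m_n\leq n$, the minimax rate for $\mu$ over $\cP^r_n(L,m_n)$ is
\[
 n^{-1/2}+\min\big\{m_n/n,\ n^{-1/(2L+2)}\big\}.
\]
\item[\upshape(ii)] For $r\geq2L+2$, the minimax rate for $\mu$ over $\cI^r_n(L,n)$ is $n^{-1/(2L+2)}$.
\end{enumerate}
\end{Thm}

\proofbegin
The lower bounds follow from Theorem \ref{THM_MU_LOWER} and Proposition \ref{PRO_PARAM}.

For (i), use a minimum distance estimator over $\cP^r_n(L,m_n)$, with $N$ from Proposition \ref{PRO_INN}. For Poisson innovations, $\rho_G=e^{w\mu}$. Parts (ii) and (iii) of that proposition and \eqref{FRACTION} give
\[
 |\widehat\mu_n-\mu|\leq C\min\big\{\Delta^{1/(L+1)},\ \Delta+m_n/n\big\},\qquad \Delta:=\|\overline Q_{\widehat P}-\overline Q_P\|_N .
\]
Since $\EE_P\Delta\leq Cn^{-1/2}$ by Lemma \ref{LEM_MD}, the stated rate is attained.

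For (ii) we may take $r=2L+2$. All $O_\PP$ bounds below are uniform over the class. For $a\in[0,1]$ and $u\in[0,K]$, put
\[
 R_n(a,u):=\frac1{n-L}\sum_{t=0}^{n-L-1}\ \prod_{k=t+1}^{t+L+1}(Y_k-aY_{k-1}-u).
\]
For $a=\alpha$, the $t$th product has the non-random conditional mean $\prod_{k=t+1}^{t+L+1}(\theta_k+\mu-u)$ given $Y_0,\ldots,Y_t$. Products whose indices differ by more than $L$ are therefore uncorrelated. The second moment of the $t$th product is at most $C(1+\sum_{k=t}^{t+L+1}\EE Y_k^r)$. By Lemma \ref{LEM_MOMENTS}, $\operatorname{Var}R_n(\alpha,u)\leq C/n$.

Let $F(u):=\EE R_n(\alpha,u)$. A polynomial of degree at most $L+1$ is controlled on $[0,K]$ by its values at $L+2$ fixed points, so $\sup_u|R_n(\alpha,u)-F(u)|=O_\PP(n^{-1/2})$. Again by Lemma \ref{LEM_MOMENTS},
\[
 \sup_{a,u}|\partial_aR_n(a,u)|\leq\frac Cn\sum_{k=0}^n\big(1+Y_k^{L+1}\big)=O_\PP(1).
\]
With the estimator $\widehat\alpha_n$ of Theorem \ref{THM_ALPHA}, we conclude that
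\begin{equation}\label{RES}
 \sup_{u\in[0,K]}|R_n(\widehat\alpha_n,u)-F(u)|=O_\PP(n^{-1/2}).
\end{equation}

Since $\theta$ is $L$-admissible and non-negative, $F$ has the form
\begin{equation}\label{SHAPE}
 F(u)=(\mu-u)^{L+1}+\sum_{j=1}^Lb_j(\mu-u)^j,\qquad \mu\in[0,K],\quad b_1,\ldots,b_L\geq0 .
\end{equation}
Choose $(\widehat\mu_n,\widehat b_1,\ldots,\widehat b_L)$ so that the corresponding polynomial $\widehat F$ of the form \eqref{SHAPE} minimizes the uniform distance to $R_n(\widehat\alpha_n,\cdot)$ on $[0,K]$, up to an error of $1/n$. By \eqref{RES}, $\sup_u|\widehat F(u)-F(u)|=O_\PP(n^{-1/2})$. At the point $u=\min\{\mu,\widehat\mu_n\}$, one of the two polynomials vanishes and the other is at least $|\widehat\mu_n-\mu|^{L+1}$. Hence $|\widehat\mu_n-\mu|^{L+1}=O_\PP(n^{-1/2})$.
\proofend

\begin{Rem}\label{REM_SIZE}
Without any restriction on the sizes, a single innovational outlier prevents uniformly consistent estimation of $\mu$. Fix $n$ and $\alpha$, let $Y_0=0$, and compare Poisson innovations with means $\mu_-$ and $\mu_-+\gamma$, where $\gamma:=\min\{1/8,\mu_+-\mu_-\}$. Use the same outlier $\theta_1$ in both models. The two laws of $Y_1$ are at total variation distance at most $\gamma$. The distance between the two transition laws from a state $y$ tends to zero as $y\to\infty$, because the binomial law becomes insensitive to any fixed shift. Moreover, $\min_{1\leq k\leq n}Y_k\to\infty$ in probability as $\theta_1\to\infty$. So for large $\theta_1$ the two laws of the sample are at distance at most $1/4$, and Lemma \ref{LEM_PRIORS} applies with a separation $\gamma$ that does not depend on $n$.
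\end{Rem}

\section{Appendix}\label{SEC_APP}

The first lemma is a standard form of Le Cam's method; see Tsybakov \cite[Chapter 2]{Tsy}.

\begin{LemA}\label{LEM_PRIORS}
For $i=0,1$, fix all parameters except $\theta$, and let $\tau_i$ be the corresponding value of $\tau$. Draw $\theta$ from a prior, independently of everything else. Suppose that in both cases the resulting model lies in $\cC_n$ with prior probability at least $7/8$, and that the two mixture laws of the observations are at total variation distance at most $1/4$. Then every estimator $\widehat\tau_n$ satisfies
\[
 \sup_{P\in\cC_n}\PP_P\big(|\widehat\tau_n-\tau|\geq|\tau_1-\tau_0|/2\big)\geq1/4 .
\]
\end{LemA}

\proofbegin
The two events $\{|\widehat\tau_n-\tau_i|<|\tau_1-\tau_0|/2\}$ are disjoint. So the error probabilities under the two mixtures add up to at least $3/4$. Each of them exceeds the supremum by at most $1/8$.
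\proofend

The second lemma turns a local inequality into a global one.

\begin{LemA}\label{LEM_COMPACT}
Let $\cK$ be a compact metric space and $\tau$ a continuous map from $\cK$ into a Euclidean space. Let $Q_x$, $x\in\cK$, be laws of $\oZ$-valued sequences such that $Q_x(Y_S=y)$ is continuous in $x$ for all finite $S$ and all $y\in\ZZ_+^S$. Suppose that
\begin{enumerate}
\item[\upshape(a)] there are $N_0$, $C_0$ and $\delta_0>0$ such that $|\tau(x)-\tau(x')|\leq C_0\|Q_x-Q_{x'}\|_{N_0}$ whenever $|\tau(x)-\tau(x')|\leq\delta_0$;
\item[\upshape(b)] $Q_x=Q_{x'}$ implies $\tau(x)=\tau(x')$.
\end{enumerate}
Then there are $N\geq N_0$ and $C$ such that $|\tau(x)-\tau(x')|\leq C\|Q_x-Q_{x'}\|_N$ for all $x,x'\in\cK$.
\end{LemA}

\proofbegin
The pairs with $|\tau(x)-\tau(x')|\geq\delta_0$ form a compact set. The functions $(x,x')\mapsto\|Q_x-Q_{x'}\|_N$ increase with $N$, and they are continuous by dominated convergence. The events $\{Y_S=y\}$ determine a law, so by (b) one of these functions is positive at each point of the compact set. By compactness, a single one of them, with $N\geq N_0$, is bounded away from zero on the whole set. Since $\tau$ is bounded, the inequality holds on this set. For the remaining pairs it follows from (a).
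\proofend

The last lemma extends \eqref{MEAN} to higher moments.

\begin{LemA}\label{LEM_MOMENTS}
For every model in $\cI^r_n(L,m)$ we have $\sum_{k=0}^n\EE Y_k^r\leq Cn$, where $C$ depends only on $r$, $K$ and $\alpha_+$.
\end{LemA}

\proofbegin
A binomial variable $B$ with parameters $y$ and $\alpha$ satisfies $\EE B^j\leq\alpha y\,\EE(1+B)^{j-1}$ for $j\in\NN$. By induction, $\EE B^r\leq(\alpha y+r)^r$. Put $y_k:=(\EE Y_k^r)^{1/r}$. Minkowski's inequality gives $y_k\leq\alpha_+y_{k-1}+r+K+\theta_k$. By convexity,
\[
 y_k^r\leq\alpha_+y_{k-1}^r+(1-\alpha_+)^{1-r}(r+K+\theta_k)^r .
\]
Sum over $k$, and use $y_0^r\leq K$ and $\sum_k\theta_k^r\leq Kn$.
\proofend

\begin{thebibliography}{99}

\bibitem{AloAlz} M.~A. Al-Osh and A.~A. Alzaid, First-order integer-valued autoregressive (INAR(1)) process. \emph{J. Time Ser. Anal.} \textbf{8} (1987), 261--275.

\bibitem{Bar} M. Barczy, M. Isp\'any, G. Pap, M. Scotto and M.~E. Silva, Outliers in INAR(1) models. arXiv:0903.2421 (2009).

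\bibitem{BarInn} M. Barczy, M. Isp\'any, G. Pap, M. Scotto and M.~E. Silva, Innovational outliers in INAR(1) models. \emph{Comm. Statist. Theory Methods} \textbf{39} (2010), 3343--3362.

\bibitem{BarAdd} M. Barczy, M. Isp\'any, G. Pap, M. Scotto and M.~E. Silva, Additive outliers in INAR(1) models. \emph{Statist. Papers} \textbf{53} (2012), 935--949.

\bibitem{Bha} K. Bhatia, P. Jain, P. Kamalaruban and P. Kar, Efficient and consistent robust time series analysis. arXiv:1607.00146 (2016).

\bibitem{Car} A. Carpentier, S. Delattre, E. Roquain and N. Verzelen, Estimating minimum effect with outlier selection. arXiv:1809.08330 (2018).

\bibitem{CheGaoRen} M. Chen, C. Gao and Z. Ren, Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} \textbf{46} (2018), 1932--1960.

\bibitem{Dia} I. Diakonikolas, G. Iakovidis, D.~M. Kane and S. Liu, Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130 (2026).

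\bibitem{DonLiu} D.~L. Donoho and R.~C. Liu, The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} \textbf{16} (1988), 552--586.

\bibitem{DroAkkWer} F.~C. Drost, R. van den Akker and B.~J.~M. Werker, Efficient estimation of auto-regression parameters and innovation distributions for semiparametric integer-valued AR($p$) models. \emph{J. R. Stat. Soc. Ser. B} \textbf{71} (2009), 467--485.

\bibitem{FokFri} K. Fokianos and R. Fried, Interventions in INGARCH processes. \emph{J. Time Ser. Anal.} \textbf{31} (2010), 210--225.

\bibitem{Fox} A.~J. Fox, Outliers in time series. \emph{J. R. Stat. Soc. Ser. B} \textbf{34} (1972), 350--363.

\bibitem{JusPenTsa} A. Justel, D. Pe\~na and R.~S. Tsay, Detection of outlier patches in autoregressive time series. \emph{Statist. Sinica} \textbf{11} (2001), 651--673.

\bibitem{KotGao} S. Kotekal and C. Gao, Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350 (2024).

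\bibitem{MarYoh} R.~D. Martin and V.~J. Yohai, Influence functionals for time series. \emph{Ann. Statist.} \textbf{14} (1986), 781--818.

\bibitem{McK} E. McKenzie, Some simple models for discrete variate time series. \emph{Water Resources Bull.} \textbf{21} (1985), 645--650.

\bibitem{McK2} E. McKenzie, Some ARMA models for dependent sequences of Poisson counts. \emph{Adv. in Appl. Probab.} \textbf{20} (1988), 822--835.

\bibitem{ScoSok} A.~D. Scott and A.~D. Sokal, The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{J. Stat. Phys.} \textbf{118} (2005), 1151--1261.

\bibitem{SilPer} M.~E. Silva and I. Pereira, Detection of additive outliers in Poisson integer-valued autoregressive time series. arXiv:1204.6516 (2012).

\bibitem{Tsy} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, New York, 2009.

\end{thebibliography}

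\end{document}
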